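# Exact and Efficient Online Inference with Stochastic Gradient Descent via Convex Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals built from stochastic gradient descent (SGD) are usually justified only once the iterates have reached their asymptotic regime, and the user cannot tell whether they have. We construct intervals for a regression coefficient that need no such justification. They read the data once, store $O(d+\log n)$ numbers, and estimate no variance. In logistic regression, and in linear regression with symmetric errors, their coverage is at least nominal for every sample size, dimension, design, true parameter, starting value and step size. In misspecified generalized linear models, the coverage error is bounded by a scalar Berry–Esseen term. In regular problems, the endpoints agree with those of the oracle Wald interval up to $o_P(n^{-1/2})$. This holds for $d\le n^{1/2-\iota}$ in generalized linear models and for $d\le n^{1-\iota}$ in least squares, for any $\iota>0$. We also show that a method which treats a convex loss as a black box must lose a factor of order $\sqrt d$ in length, unless it evaluates the loss exponentially many times.

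## 1 Introduction

We study inference on a linear functional $\theta^*:=v'\beta^*$, with $|v|=1$, of
$$\beta^*\in\arg\min_{\beta\in\mathbb R^d}Q(\beta),\qquad Q(\beta):=\mathbb E[q(\beta,Y)].$$
The loss $q$ is convex in $\beta$, and the observations $Y_1,\dots,Y_n$ arrive one at a time. SGD updates $\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t)$. For $\gamma_t=\gamma_0t^{-a}$ with $1/2<a<1$, Polyak and Juditsky (1992) proved that the average iterate is asymptotically normal with variance $\Upsilon:=H^{-1}SH^{-1}$, where $H$ is the Hessian and $S$ is the score variance at $\beta^*$. The benchmark for inference is therefore the *oracle Wald interval*, with endpoints
$$\theta^*-\frac1n\sum_{t=1}^nv'H^{-1}\nabla q(\beta^*,Y_t)\ \pm\ z_{\alpha/2}\frac{\sigma}{\sqrt n},\qquad\sigma^2:=v'\Upsilon v.\tag{1}$$

Lee, Liao, Seo and Shin (2022) sought an interval that is cheap to update and insensitive to tuning. Their random scaling method studentizes the average by the partial sums of the iterates, following Kiefer, Vogelsang and Bunzel (2000). It needs neither a Hessian nor a variance estimate.

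Their evidence for robustness is numerical, and the robustness is not uniform. For fixed $n$, the interval collapses onto the starting value as $\gamma_0\to0$, and how small is too small depends on the unknown $H$. Their appendix shows undercoverage at ordinary settings. In logistic regression with $n=10^5$ and $a=0.667$, nominal 95% intervals have coverage as low as 84.6% for random scaling ($d=20$) and 54.3% for the plug-in method ($d=200$). When both methods work, random scaling is about a quarter longer.

This leaves a basic question. Can a one-pass method with linear memory have guaranteed coverage whatever the tuning and the curvature, and still match (1) in regular problems?

In this paper, we show that it can, in both models that Lee et al. examine. Theorem 1 gives finite-sample coverage for logistic regression with an arbitrary design, and a Berry–Esseen bound under misspecification. Theorem 2 shows that the same interval attains (1) when $d\le n^{1/2-\iota}$. Theorem 3 gives finite-sample coverage for linear regression, with efficiency when $d\le n^{1-\iota}$. Theorem 4 shows that convexity alone cannot give such results.

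We call an interval *exact* if its coverage is at least $1-\alpha$ at every sample size. With poor tuning or weak identification, our intervals become long or unbounded. The possibility of an unbounded interval is unavoidable (Gleser and Hwang, 1987; Dufour, 1997).

The construction rests on two observations. First, a small multiple of the efficient score can be added to the loss without destroying convexity. The result is a convex moment inequality that bounds $\theta^*$ efficiently from one side. Second, a short final phase of SGD with *negative* weight decay produces a dual certificate for this bound, with a residual smaller than any power of $1/n$.

**Related work on SGD.** Plug-in and batch-means estimators (Chen et al., 2020; Zhu, Chen and Wu, 2023), the online bootstrap (Fang, Xu and Yang, 2018) and independent runs (Zhu et al., 2024; Carter and Kuchibhotla, 2025) all need the SGD estimator to be approximately centered at the truth. Nonasymptotic analyses, such as Sheshukova et al. (2025), have constants that depend on the curvature and the starting value. Belomestny, Naumov and Samsonov (2026) show that the normal approximation error of averaged SGD can be of order $n^{1/2-a}+n^{a-1}$. Aolaritei and Jordan (2025) give observable bounds on suboptimality over compact domains, and Aolaritei et al. (2026) bound the distance to the optimum under strong convexity. Neither gives an efficient interval for a coefficient.

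**Related work in statistics and econometrics.** Comparing the loss at a candidate parameter with the loss at an independent pilot gives confidence sets that are valid in any dimension (Wasserman, Ramdas and Balakrishnan, 2020; Takatsu and Kuchibhotla, 2025). Those sets are computed offline, and in regular problems their coordinate projections have length of order $\sqrt{d/n}$. Our moment inequality starts from theirs and removes the factor $\sqrt d$. Chaudhuri and Zivot (2011) use the efficient score to reduce the same projection loss in fixed-dimensional GMM. Our curvature condition is the generalized self-concordance of Bach (2010). To our knowledge, no published method combines exact coverage, oracle length and linear memory.

**Notation.** A prime denotes transposition and $|\cdot|$ is the Euclidean norm. The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $d$.

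## 2 Online Inference

We first construct the interval and prove its coverage. We then state the algorithm, establish efficiency, and sharpen the result for linear regression.

### 2.1 Finite-sample coverage for online SGD

Let $Y=(x,y)$ and $q(\beta,Y)=\ell(x'\beta,y)$. Write $\ell_i$ for the $i$-th derivative of $\ell$ in its first argument.

**Assumption 1.** The function $\ell(\cdot,y)$ is three times continuously differentiable, and $|\ell_3|\le\ell_2$.

The squared, logistic and Poisson losses satisfy this assumption.

Let $n=(K+1)m$ with $m\ge8$, put $L:=\log m$, and cut the stream into blocks $0,1,\dots,K$ of length $m$. Block 0 may be used in any way to choose vectors $b,\zeta\in\mathbb R^d$, a scalar $s>0$ and a finite set $\Gamma$ of positive step sizes. Ideally $b$ is close to $\beta^*$ and $\zeta$ is close to $\zeta^*:=H^{-1}v$, but coverage does not require this.

**The moment inequality.** Fix a later block and index its observations by $t=1,\dots,m$. Define
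$$f_t(\beta):=q(\beta,Y_t)-q(b,Y_t)+\lambda_t\ell_1(x_t'\beta,y_t),\qquad\lambda_t:=s\,x_t'\zeta\;1\{|s\,x_t'\zeta|\le1/2\}.\tag{2}$$
Since $\ell_2+\lambda_t\ell_3\ge\ell_2/2$, both $f_t$ and $f_t-q(\cdot,Y_t)/2$ are convex. Apart from the truncation, the last term of $f_t$ is $s\zeta'\nabla q(\beta,Y_t)$, so $f_t(\beta^*)$ has nonpositive mean.

To see the purpose of that term, suppose that $\zeta=\zeta^*$ and that the sample loss is quadratic with Hessian $H$ and minimizer $\hat\beta$. The average of the $f_t$ is then
$$\tfrac12(\beta-\hat\beta)'H(\beta-\hat\beta)+s\,v'(\beta-\hat\beta)-E,$$
where $E$ is the excess sample loss of $b$, typically of order $d/m$. If this average is nonpositive, then $v'(\beta-\hat\beta)\le E/s$. Without the score term, the bound would be of order $\sqrt E$.

**The recursion.** Define positive weights $w_1,\dots,w_{m+1}$ by $\sum_{t\le m}w_t=1$ and
$$\frac{w_t}{w_{t+1}}=\begin{cases}1,&t\le m-\lfloor m/L\rfloor,\\1+L^3/m,&m-\lfloor m/L\rfloor<t\le m.\end{cases}$$
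Then $w_t\le w_1\le2/m$. As $m\to\infty$, we have $mw_1\to1$ and $w_{m+1}=\exp\{-(1+o(1))L^2\}$.

A *run* with starting value $b$, target $p\in\mathbb R^d$ and step size $\gamma$ sets $\beta_0=b$ and
$$g_t:=\nabla f_t(\beta_{t-1}),\qquad\beta_t:=b+\frac{w_t}{w_{t+1}}\{\beta_{t-1}-b-\gamma(g_t-p)\}.\tag{3}$$
This is ordinary SGD until the final phase, during which the iterate is also pushed away from $b$. Multiplying $\beta_t-b$ by $w_{t+1}$ and telescoping gives
$$\sum_{t=1}^mw_tg_t=p-\rho,\qquad\rho:=\frac{w_{m+1}}{\gamma}(\beta_m-b).\tag{4}$$
The run is *accepted* if $|\rho|\le m^{-2}$. An accepted run returns
$$A(p,\gamma):=\sum_{t=1}^mw_t\{g_t'(\beta_{t-1}-b)-f_t(\beta_{t-1})\},$$
and any other run returns $+\infty$.

**The interval.** Draw $u\sim\mathcal N(0,I_d)$, independently for each block. With $\tau:=m^{-2/3}$, block $k$ reports
$$U_k^+:=v'b+\frac1s\Big\{\tau+\min_{\gamma\in\Gamma}\max_{\pm}A(sv\pm u/m,\gamma)\Big\}.\tag{5}$$
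It reports $+\infty$ instead if $|s\,x_t'\zeta|>1/2$ for some $t$. Define $U_k^-$ in the same way, with $(v,\zeta)$ replaced by $(-v,-\zeta)$.

For $\xi\in(-\infty,\infty]^K$, let $T_j(\xi)$ be the $j$-th largest of the $2^K-1$ averages of $\xi$ over nonempty subsets of its coordinates. This map is nondecreasing in each coordinate and commutes with positive affine transformations. Put
$$\delta:=m^{-1}+3m^{-1/3},\qquad j:=\lfloor\alpha2^{K-1}(1+2\delta)^{-K}\rfloor,$$
and define
$$\mathrm{CI}:=\big[-T_j(U_1^-,\dots,U_K^-),\ T_j(U_1^+,\dots,U_K^+)\big].\tag{6}$$
If $j=0$, set $\mathrm{CI}=\mathbb R$.

**Theorem 1.** *Let $b,\zeta,s$ and $\Gamma$ be arbitrary functions of block 0.*

*(i) Let $\ell$ be the logistic loss and let $x_1,\dots,x_n$ be any fixed vectors. Suppose that the $y_t\in\{0,1\}$ are independent with log-odds $x_t'\beta^*$, for any $\beta^*\in\mathbb R^d$. Then*
$$\Pr(\theta^*\in\mathrm{CI})\ge1-\alpha.$$

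*(ii) Let Assumption 1 hold, let the $Y_t$ be i.i.d., let $Q$ be finite, and let $\beta^*$ be any minimizer of $Q$. Given block 0, suppose that both variables*
$$W^\pm:=q(\beta^*,Y)-q(b,Y)\pm s\zeta'\nabla q(\beta^*,Y)$$
*satisfy $\mathbb E|W^\pm-\mathbb EW^\pm|^3\le\kappa\,(\mathrm{Var}\,W^\pm)^{3/2}<\infty$. Then*
$$\Pr(\theta^*\notin\mathrm{CI}\mid\text{block }0)\le\alpha\big(1+3\kappa/\sqrt m\big)^K.$$

Part (ii) allows misspecification and depends on the problem only through the ratio $\kappa$. For least squares with log-concave $(x,y)$, the variables $W^\pm$ are quadratic polynomials in $(x,y)$. Hence $\kappa$ is an absolute constant for every dimension, covariance matrix and pilot (Carbery and Wright, 2001). In both parts, the minimum over $\Gamma$ in (5) costs nothing, so the step size may be chosen afterwards to shorten the interval.

The proof uses a version of Hartigan's (1969) typical value theorem that tolerates asymmetry.

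**Lemma 1.** *Let $N_1,\dots,N_K$ be independent, with values in $(-\infty,\infty]$. Suppose that for each $k$ there is a real random variable $Z_k$, symmetric about zero, such that $\Pr(N_k\le r)\le\Pr(Z_k\le r)+\eta$ for all real $r$. Then, for $1\le j<2^K$,*
$$\Pr\{T_j(N)<0\}\le j\,2^{-K}(1+2\eta)^K.$$

*Proof.* We may assume $\eta<1/2$. Write $Z_k=\psi_k(V_k)$, where $\psi_k$ is odd and nondecreasing and the $V_k$ are independent and uniform on $(-1/2,1/2)$. Let $I:=\{k:|V_k|>1/2-\eta\}$. Set $\tilde N_k=-\infty$ for $k\in I$ and $\tilde N_k=Z_k$ otherwise. Then
$$\Pr(\tilde N_k\le r)\ge\min\{1,\Pr(Z_k\le r)+\eta\},$$
so we can couple the variables to have $N_k\ge\tilde N_k$ for all $k$.

If $T_j(N)<0$, then fewer than $j$ nonempty subsets of $I^c$ have a nonnegative sum of the $Z_k$. Reversing the signs on a subset lowers the total $\sum_{k\notin I}Z_k$ by twice the sum over that subset. Thus at most $j$ sign patterns on $I^c$, including the realized one, give a total no larger than the realized total. At most $j$ patterns can have this property.

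Given all the $|V_k|$, the $2^{K-|I|}$ patterns are equally likely. The probability in question is therefore at most $j\,\mathbb E2^{|I|-K}=j\,2^{-K}(1+2\eta)^K$. ∎

We also use two published bounds. Let $X_t$ be independent and centered, with $\varsigma^2:=\sum\mathbb EX_t^2>0$ and $\mu_3:=\sum\mathbb E|X_t|^3$. The Kolmogorov distance between $\sum X_t$ and $\mathcal N(0,\varsigma^2)$ is at most $0.56\mu_3/\varsigma^3$ (Shevtsova, 2010). Their $L^1$-Wasserstein distance is at most $\mu_3/\varsigma^2$ (Goldstein, 2010).

*Proof of Theorem 1.* Condition on block 0, so that the later blocks are independent. Fix one of them. Put $D:=\beta^*-b$ and $\bar f:=\sum_tw_tf_t(\beta^*)$. By convexity,
$$B_t:=f_t(\beta^*)-f_t(\beta_{t-1})-g_t'(\beta^*-\beta_{t-1})\ge0.$$
For an accepted run, (4) gives $\sum_tw_tB_t=\bar f+A-(p-\rho)'D$. With $p=sv\pm u/m$, this reads
$$A-s\,v'D=\sum_tw_tB_t-\bar f\pm u'D/m-\rho'D.\tag{7}$$

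The event $|u'D|\ge|D|/m$ has probability at least $1-1/m$. On this event, one of the two signs makes $\pm u'D/m\ge|D|/m^2$, which is at least $\rho'D$ for every accepted run. Rejected runs return $+\infty$. Hence, whatever $\Gamma$ is,
$$N_k:=s(U_k^+-\theta^*)\ge\tau-\bar f\quad\text{with probability at least }1-1/m.\tag{8}$$
The right side of this inequality does not involve the SGD path.

For (i), write $\bar f=M_1+M_2$, where
$$M_1:=\sum_tw_t\{q(\beta^*,Y_t)-q(b,Y_t)\},\qquad M_2:=\sum_tw_t\lambda_t\ell_1(x_t'\beta^*,y_t).$$
Each $\exp\{q(\beta^*,Y_t)-q(b,Y_t)\}$ is a likelihood ratio with mean one. Since $w_t\le w_1$, Jensen's inequality gives $\mathbb Ee^{M_1/w_1}\le1$. It follows that $\mathbb E\max(M_1,0)\le w_1$.

The summands of $M_2$ are independent, centered and bounded by $w_1/2$. By the Wasserstein bound, on an enlarged probability space there is a centered normal variable $Z_k$, possibly degenerate, with $\mathbb E|M_2+Z_k|\le w_1/2$. Markov's inequality yields
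$$\Pr(\tau-\bar f<Z_k)\le\frac{3w_1}{2\tau}\le3m^{-1/3}.$$
Together with (8), this verifies the hypothesis of Lemma 1 with $\eta=\delta$. By the choice of $j$, the upper endpoint falls below $\theta^*$ with probability at most $\alpha/2$. The same argument with $(-v,-\zeta)$ handles the lower endpoint.

For (ii), convexity and the finiteness of $Q$ allow differentiation under the expectation. Thus $\mathbb E\nabla q(\beta^*,Y)=0$ and $\mathbb EW^+\le0$. Either $U_k^+=\infty$ or $\bar f=\sum_tw_tW_t^+$, where the $W_t^+$ are independent copies of $W^+$. So (8) implies
$$N_k\ge-\sum_tw_t(W_t^+-\mathbb EW^+)$$
outside an event of probability $1/m$. Since $\sum_tw_t^2\ge1/m$, the right side is within Kolmogorov distance $0.56\kappa w_1\sqrt m\le1.12\kappa/\sqrt m$ of a centered normal variable. Apply Lemma 1 to each endpoint with $\eta=1/m+1.12\kappa/\sqrt m$, and use $1+2\eta\le(1+2\delta)(1+3\kappa/\sqrt m)$. ∎

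**Related work on certificates.** Weighted sums of linear minorants are the accuracy certificates of Nemirovski, Onn and Rothblum (2010), who work on bounded domains. Recursion (3) is Nesterov's (2009) dual averaging with a regularizer that decreases geometrically. The small term $u/m$ removes the need for a bound on $|\beta^*|$, and it acts as a random probe in the manner of Dixon (1983). Areces, Duchi and Sommers (2026) use random linear terms for the different purpose of finding stationary points. Aggregation by signs also underlies Canay, Romano and Shaikh (2017) and Kuchibhotla, Balakrishnan and Wasserman (2024). Those methods assume that the block estimates are nearly centered, whereas (8) supplies the required one-sided property whether or not SGD has converged.

### 2.2 An algorithm for online inference

The gradient $\nabla f_t=(\ell_1+\lambda_t\ell_2)x_t$ is a scalar multiple of $x_t$, so no matrix is ever formed.

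> **Algorithm 1: Online inference via convex moment inequalities**
>
> **Input:** loss $\ell$, direction $v$, level $\alpha$, block length $m$, number of blocks $K$.
>
> **Initialize:** choose $b,\zeta,s,\Gamma$ from block 0.
>
> **For** $k=1,\dots,K$:
> 1. Draw $u\sim\mathcal N(0,I_d)$. For each $\gamma\in\Gamma$ and each pair of signs $(\epsilon_1,\epsilon_2)$, start a run with $\beta=b$, $A=0$ and $p=\epsilon_1sv+\epsilon_2u/m$.
> 2. For $t=1,\dots,m$, receive $Y_t$. In each run, form $f_t$ with $\epsilon_1\zeta$ in place of $\zeta$, add the $t$-th term to $A$, and update $\beta$ by (3).
> 3. Test each run for acceptance and store $U_k^+$ and $U_k^-$.
>
> **Output:** the interval (6).

With one step size, each observation costs four SGD updates and the memory is $O(d+K)$. We take $K\le\log m$ below. There are then fewer than $m^{0.7}$ subset averages, and $T_j$ can be found by repeated enumeration without storing them.

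The sample size need not be known in advance. For each $i\ge3$, start a copy of the algorithm with $m=2^i$ after observation $2^i$, and retire it after its pilot and $\lfloor\log m\rfloor$ further blocks. At time $n$, report from the completed blocks of the oldest active copy. Only $O(\log\log n)$ copies are active at once. The reporting copy has $K\to\infty$ and omits fewer than $2m=o(n)$ observations. The coverage bounds therefore hold at each $n$, and the efficiency results below are unchanged.

### 2.3 Efficiency

In this subsection the law of $Y$ and the dimension may vary with $n$.

**Assumption 2.** The $Y_t$ are i.i.d., $Q$ is finite with minimizer $\beta^*$, and for a fixed constant $C_0$:

(i) $\mathbb E\exp\{(e'x)^2/C_0\}\le2$ for every unit vector $e$;

(ii) $\ell_2\le C_0$, $\ \mathbb E\,\ell_1(x'\beta^*,y)^4\le C_0$ and $|\beta^*|\le C_0$;

(iii) the smallest eigenvalue of $H$ and the variance $\sigma^2$ are at least $1/C_0$.

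The model may be misspecified, and the algorithm does not use $C_0$.

We use the following *default tuning*. Let $m\to\infty$ and $K\to\infty$ with $K\le L$. Set $s=1/L$, and let $\Gamma$ contain $\gamma:=m^{-a}$ for a fixed $a\in(1/2,1)$. The pilots are last iterates of SGD with step size $\gamma$, started at zero and projected onto the ball of radius $L$. The first half of block 0 gives $b$ from the loss $q$. The second half gives $\zeta$ from the loss $\frac12\ell_2(x'b,y)(x'\zeta)^2-v'\zeta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, use the default tuning, and suppose that $d\le m^{a-1/2-\iota}$ for some $\iota>0$. Then the endpoints of $\mathrm{CI}$ differ from those in (1) by $o_P(n^{-1/2})$.*

For fixed $d$, every $a\in(1/2,1)$ is allowed. Taking $a$ close to one covers $d\le n^{1/2-\iota}$ for any given $\iota>0$. In the logistic model $S=H$, so the exact interval of Theorem 1(i) attains the Cramér–Rao length.

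We prove three lemmas under Assumptions 1 and 2, the default tuning, and the weaker condition $d\le m^{2a-1-\iota}$. Put
$$h:=L^3\sqrt{\gamma d}.$$
Then $h\ge m^{-1/2}$, and both $h$ and $m\gamma h^2$ are $O(m^{-c})$.

Since $|\ell_3|\le\ell_2\le C_0$, Assumption 2(i) makes $H(\beta):=\mathbb E[\ell_2(x'\beta,y)xx']$ bounded and Lipschitz in operator norm, with constants free of $d$. Writing $\Delta=\beta-\beta^*$, we obtain
$$c\min(|\Delta|^2,|\Delta|)\le Q(\beta)-Q(\beta^*)\le C|\Delta|^2,\qquad\mathbb E|\nabla q(\beta,Y)|^2\le Cd(1+|\Delta|^2).\tag{9}$$
The lower bound holds near $\beta^*$ by Taylor's theorem and extends by convexity. The last bound follows from the Cauchy–Schwarz inequality and $\mathbb E|x|^4\le Cd^2$.

**Lemma 2.** *With probability tending to one, $|b-\beta^*|+|\zeta-\zeta^*|\le h$.*

*Proof.* For large $m$, the ball of radius $L$ contains $\beta^*$. On this ball, (9) and convexity give $\nabla Q(\beta)'\Delta\ge|\Delta|^2/L^2$. The errors $\Delta_t$ of the first pilot therefore satisfy
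$$\mathbb E|\Delta_t|^2\le(1-2\gamma/L^2)\,\mathbb E|\Delta_{t-1}|^2+C\gamma^2dL^2.$$
Since $\gamma m=m^{1-a}$, iteration gives $\mathbb E|b-\beta^*|^2\le C\gamma dL^4=Ch^2/L^2$.

With probability tending to one, the eigenvalues of $H(b)$ are then at least $1/(2C_0)$, and $|H(b)^{-1}v-\zeta^*|\le C|b-\beta^*|$. Given such a $b$, the second pilot obeys the same recursion around its minimizer $H(b)^{-1}v$. ∎

The next lemma shows that curvature overcomes the negative weight decay.

**Lemma 3.** *Consider a run (3) with step size $\gamma$, fixed $b$ and $p$, and i.i.d. differentiable convex functions $f_t$ with mean $F$. Suppose that $|b-\beta^\circ|\le h$ for some point $\beta^\circ$, and that, whenever $\Delta=\beta-\beta^\circ$ has norm at most one,*
$$F(\beta)-F(\beta^\circ)-p'\Delta\ge c|\Delta|^2-Ch|\Delta|,\qquad\mathbb E|\nabla f_t(\beta)-p|^2\le Cd.$$
*Put $\Delta_t:=\beta_t-\beta^\circ$ and $\nu:=\inf\{t:|\Delta_t|>1\}$, and define $B_t$ as before with $\beta^\circ$ in place of $\beta^*$. Then, for large $m$,*
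$$\Pr(\nu\le m)\le Cm\gamma h^2,\qquad\mathbb E\sum_{t\le m\wedge\nu}\big(|\Delta_{t-1}|^2+B_t\big)\le Cmh^2,$$
*and the run is accepted on the event $\nu>m$.*

*Proof.* Put $\gamma_t:=\gamma w_t/w_{t+1}\in[\gamma,2\gamma]$. Recursion (3) becomes
$$\Delta_t=\Delta_{t-1}-\gamma_t(g_t-p-r_t),\qquad r_t:=\frac{w_t/w_{t+1}-1}{\gamma_t}(\beta_{t-1}-b).$$
Here $|r_t|\le\frac{L^3}{m\gamma}(|\Delta_{t-1}|+h)$, and $L^3/(m\gamma)\to0$.

Let $\mathbb E_{t-1}$ denote expectation given the past. By the definition of $B_t$,
$$\mathbb E_{t-1}(g_t-p)'\Delta_{t-1}=\mathbb E_{t-1}B_t+F(\beta_{t-1})-F(\beta^\circ)-p'\Delta_{t-1}.$$
On $\{\nu\ge t\}$, the growth hypothesis and the bound on $r_t$ give
$$\mathbb E_{t-1}(g_t-p-r_t)'\Delta_{t-1}\ge\mathbb E_{t-1}B_t+\tfrac c2|\Delta_{t-1}|^2-Ch^2.$$
On the same event, $\gamma_t^2\,\mathbb E_{t-1}|g_t-p-r_t|^2\le C\gamma^2d\le C\gamma h^2$. Expanding $|\Delta_t|^2$ yields
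$$\mathbb E_{t-1}|\Delta_t|^2+\gamma\big(c|\Delta_{t-1}|^2+2\,\mathbb E_{t-1}B_t\big)\le|\Delta_{t-1}|^2+C\gamma h^2.$$
Sum over $t\le m\wedge\nu$ and take expectations:
$$\mathbb E|\Delta_{m\wedge\nu}|^2+\gamma\,\mathbb E\sum_{t\le m\wedge\nu}\big(c|\Delta_{t-1}|^2+2B_t\big)\le h^2+Cm\gamma h^2\le Cm\gamma h^2.$$
This proves both bounds. On $\{\nu>m\}$ we have $|\rho|\le2w_{m+1}/\gamma\le m^{-2}$. ∎

For block $k$, put $Z_k:=-\sum_tw_t\,\zeta^{*\prime}\nabla q(\beta^*,Y_t)$.

**Lemma 4.** *If $\max_k|U_k^\pm\mp(\theta^*+Z_k)|=o_P(n^{-1/2})$ for both signs, then the endpoints of (6) differ from those in (1) by $o_P(n^{-1/2})$.*

*Proof.* Monotonicity and equivariance make $T_j$ 1-Lipschitz in the maximum norm. It therefore suffices to treat $T_j(Z)$ and $T_j(-Z)$.

The $Z_k$ are i.i.d. and centered, with $m\,\mathbb EZ_k^2/\sigma^2\to1$. Hölder's and Rosenthal's inequalities give $\mathbb E|\sqrt mZ_k|^3\le C$. Hence, with $\bar Z$ denoting their average,
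$$\frac{m}{K\sigma^2}\sum_k(Z_k-\bar Z)^2\overset{p}{\to}1,\qquad\frac mK\max_k(Z_k-\bar Z)^2\overset{p}{\to}0.$$
Let $\epsilon_k$ be independent fair signs. The average of $Z$ over the random subset $\{k:\epsilon_k=1\}$, when this subset is nonempty, equals
$$\bar Z+\frac{\sum_k\epsilon_k(Z_k-\bar Z)}{K+\sum_k\epsilon_k}.$$
By Lindeberg's theorem, the conditional law given $Z$ of $\sqrt n/\sigma$ times the fraction converges in probability to $\mathcal N(0,1)$. Since $K\delta\to0$, we have $j/2^K\to\alpha/2$. Therefore
$$T_j(\pm Z)=\pm\bar Z+z_{\alpha/2}\sigma/\sqrt n+o_P(n^{-1/2}).$$

Finally, $\bar Z$ is a weighted average of the $n$ terms $-\zeta^{*\prime}\nabla q(\beta^*,Y_t)$. The squared distance of its weights from the uniform weights is $K^{-1}\sum_{t\le m}w_t^2-n^{-1}=o(n^{-1})$. So $\bar Z$ may be replaced by the unweighted average. ∎

*Proof of Theorem 2.* We condition on pilots that satisfy Lemma 2 and on $|u|\le mh$ in every block. The latter fails with probability at most $Kd/(mh)^2\to0$. By Assumption 2(i),
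$$\Pr(|s\,x'\zeta|>1/2)\le2e^{-cL^2}.$$
Thus, with probability tending to one, no observation is truncated.

We apply Lemma 3 to the functions (2), with $\beta^\circ=\beta^*$ and $p=sv\pm u/m$. The same tail bound and the Cauchy–Schwarz inequality give $|\nabla F(\beta^*)-sH\zeta|=o(h)$. Hence $|\nabla F(\beta^*)-p|\le Ch$. Since $F-Q/2$ is convex and $\nabla Q(\beta^*)=0$,
$$F(\beta)-F(\beta^*)-p'\Delta\ge\tfrac12\{Q(\beta)-Q(\beta^*)\}-Ch|\Delta|.$$
Both hypotheses of Lemma 3 now follow from (9) and $|\lambda_t\ell_2|\le C_0$.

By Markov's inequality, a run with step size $\gamma$ is accepted and has $\sum_tw_tB_t\le L^2h^2$, except with probability $C(m\gamma h^2+L^{-2})$. There are $4K\le4L$ such runs, so all of them have these properties with probability tending to one.

In any accepted run, the last two terms of (7) are $O(h^2)$. Identity (7) bounds $U_k^+$ above through the runs with step size $\gamma$. It bounds $U_k^+$ below through $B_t\ge0$, which holds for every step size. Hence, uniformly in $k$,
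$$s(U_k^+-\theta^*)=-\bar f+O(L^2h^2+\tau).$$

In the absence of truncation,
$$\bar f=-sZ_k+M_1+s\sum_tw_t(\zeta-\zeta^*)'\nabla q(\beta^*,Y_t).$$
By (9), $q(\beta^*,Y)-q(b,Y)$ has mean $O(h^2)$. It is bounded in absolute value by $|\ell_1(x'\beta^*,y)\,x'D|+C_0(x'D)^2$, so its variance is $O(h^2)$. Each of the last two terms of $\bar f$ thus has second moment at most $C(h^4+h^2/m)\le Ch^4$. By Chebyshev's inequality, both are at most $Lh^2$ in absolute value in all blocks, with probability tending to one.

On the intersection of these events,
$$\max_k|U_k^+-\theta^*-Z_k|\le C(L^3h^2+L\tau)=C(L^9\gamma d+Lm^{-2/3})=o(n^{-1/2}).$$
The argument for $U_k^-$ is the same, and Lemma 4 completes the proof. ∎

### 2.4 Inference in the linear regression model

Let $y_t=x_t'\beta^*+\varepsilon_t$ and $\ell(r,y)=(y-r)^2/2$. The score is now linear in $\beta$, so identity (4) can be used without the convexity gap $B_t$. This removes the restriction that $d$ be smaller than $\sqrt n$.

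In each block, run (3) on the functions $f_t(z):=(x_t'z)^2/2$. Use the starting value $\zeta$, a single step size $\gamma$, and the two targets $v\pm u/m$. Denote the iterates by $z_t^\pm$ and put
$$\hat\theta^\pm:=\sum_tw_t\,(x_t'z_{t-1}^\pm)\,y_t.$$
If both runs are accepted, set $U_k^+:=\max_\pm\hat\theta^\pm$ and $U_k^-:=-\min_\pm\hat\theta^\pm$. Otherwise set both equal to $+\infty$. Let $\mathrm{CI}_{\rm lin}$ be the resulting interval (6).

**Theorem 3.** *(i) Let $x_1,\dots,x_n$ be any fixed vectors, and let the $\varepsilon_t$ be independent and symmetric about zero. For every $\beta^*$, and every choice of $\zeta$ and $\gamma$ from block 0,*
$$\Pr(\theta^*\in\mathrm{CI}_{\rm lin})\ge1-\alpha.$$

*(ii) Let Assumption 2 hold, use the default tuning, and suppose that $d\le m^{2a-1-\iota}$ for some $\iota>0$. Then the endpoints of $\mathrm{CI}_{\rm lin}$ differ from those in (1) by $o_P(n^{-1/2})$.*

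Part (i) allows arbitrary heteroskedasticity and requires no moments. Part (ii) requires neither symmetry nor a linear conditional mean. Taking $a$ close to one covers $d\le n^{1-\iota}$ for any given $\iota>0$.

*Proof.* By (4), $\sum_tw_tx_tx_t'z_{t-1}^\pm=v\pm u/m-\rho$. Hence
$$\hat\theta^\pm-\theta^*=\pm u'\beta^*/m-\rho'\beta^*+\sum_tw_t(x_t'z_{t-1}^\pm)\varepsilon_t.\tag{10}$$

For (i), condition on block 0 and choose the sign for which $\pm u'\beta^*\ge0$. This sign and the iterates are functions of $u$ and the design. Given $u$, the last sum in (10) is therefore symmetric, and so it is symmetric unconditionally. On the event $|u'\beta^*|\ge|\beta^*|/m$, the quantity $U_k^+-\theta^*$ is at least this sum. Lemma 1 applies with $\eta=1/m\le\delta$. The opposite sign handles $U_k^-$.

For (ii), condition on the pilots and on $|u|\le mh$ as before. Apply Lemma 3 with $\beta^\circ=\zeta^*$ and $F(z)=z'Hz/2$. Its hypotheses hold because
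$$F(z)-F(\zeta^*)-p'\Delta=\tfrac12\Delta'H\Delta\mp u'\Delta/m,\qquad\Delta=z-\zeta^*,$$
and $\mathbb E|xx'z-p|^2\le Cd$ for $|\Delta|\le1$. With probability tending to one, all $2K$ runs have $\nu>m$ and are accepted.

Since $\nabla q(\beta^*,Y_t)=-x_t\varepsilon_t$, the last sum in (10) equals
$$Z_k+\sum_tw_t\Delta_{t-1}'x_t\varepsilon_t.$$
We have $\mathbb E[x\varepsilon]=0$. The second term, stopped at $\nu$, is thus a martingale, and Lemma 3 bounds its second moment by $Cw_1^2mh^2\le Ch^2/m$. Its maximum over all runs is $O_P(h\sqrt{K/m})=o_P(n^{-1/2})$. The first two terms of (10) are, unconditionally, $O_P(\sqrt K/m)$ uniformly over accepted runs. Lemma 4 now applies. ∎

Deshpande et al. (2018) also build weights online to cancel the bias of a linear estimator, in the setting of adaptively collected data. Here the final phase of (3) makes the cancellation accurate enough for exact coverage. Offline, Chang and Kuchibhotla (2026) obtain asymptotic normality for regression functionals when $d\log^2n=o(n)$. Theorem 3 reaches nearly the same range in one pass with linear memory.

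## 3 Limits of Online Inference

Theorems 2 and 3 use known structure in the loss. The next result shows that some such knowledge is necessary, even with unlimited memory and a condition number of at most three. Its proof hides a small perturbation from the queries, in the tradition of Nemirovski and Yudin (1983).

Consider the losses $q(\beta,Y)=\phi(\beta)-Y'\beta$, where $Y\sim\mathcal N(\mu,I_d)$ and $\phi$ is a smooth function whose Hessian has eigenvalues in $[1/2,3/2]$.

**Theorem 4.** *Suppose that a possibly randomized procedure observes $Y_1,\dots,Y_n$ and learns about $\phi$ only by evaluating it and its derivatives at no more than $2^d$ adaptively chosen points. Suppose that its interval covers $\theta^*$ with probability at least $1-\alpha$ for every $\phi$ and $\mu$. Then, for $\phi(\beta)=|\beta|^2/2$ and some $\mu$, its length is at least $c\sqrt{d/n}$ with probability at least $1-2\alpha-(\sqrt e/2)^d$. The constant $c>0$ is absolute.*

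At this quadratic loss, the oracle length is $2z_{\alpha/2}/\sqrt n$.

*Proof.* Let $\chi(\xi):=(v'\xi)\,\psi(|\xi|^2)$, where $\psi$ is a fixed smooth function equal to one on $[0,1/4]$ and zero on $[1,\infty)$. The Hessian of $\chi$ has operator norm bounded by an absolute constant. Put $r:=\frac14\sqrt{d/(n+1)}$ and
$$\phi_\mu(\beta):=|\beta|^2/2-c_1r^2\chi\{(\beta-\mu)/r\}.$$
For a small absolute constant $c_1\le1/2$, this function belongs to the class. It agrees with $|\beta|^2/2$ outside the ball of radius $r$ around $\mu$, and it moves the population minimizer from $\mu$ to $\mu+c_1rv$.

Draw $\mu\sim\mathcal N(0,I_d)$ and run the procedure with $\phi=|\beta|^2/2$. Its queries are functions of the data and its own randomness. Given these, $\mu$ is normal with covariance $I_d/(n+1)$. By Anderson's inequality and the Chernoff bound, each query lies within distance $r$ of $\mu$ with probability at most
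$$\Pr(\chi^2_d\le d/16)\le(\sqrt e/4)^d.$$
Except with probability $(\sqrt e/2)^d$, the procedure therefore returns the same interval under $\phi_\mu$. By the coverage requirement, that interval contains both $v'\mu$ and $v'\mu+c_1r$ with probability at least $1-2\alpha-(\sqrt e/2)^d$. This holds on average over $\mu$, and hence for some $\mu$. ∎

Our results have several limitations. Each functional needs its own runs. Efficiency is asymptotic, the constants and logarithmic factors are not optimized, and we report no numerical experiments. The efficiency theorem does not cover nonsmooth losses such as the quantile loss. We also do not know whether exact and efficient one-pass inference is possible in logistic regression when $d$ exceeds $\sqrt n$.
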